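# A SHORT PROOF OF TRUST FIXED-POINT DOMINANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that never sees labels can reweight its agents according to whether they agree with the collective decision. Trust-based perpetual voting rewards agreement, while approval-based perpetual voting compensates disagreement. The main theorem of Anonymous (2026) states that, under a concentration condition, the trust fixed point is the more accurate of the two, up to an error quadratic in the agents' signals. We give a short, self-contained proof. It has a single lemma, which says that the winner of a weighted vote maximises weighted agreement with the voters. It needs no implicit function theorem, coupling, or expansion over coalitions, and it lowers the error constant for $n$ agents from $2\cdot 3^n$ to $2n(n-1)$. For the affine weights studied numerically in the original paper, the same lemma shows that the concentration condition can be dropped.

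## 1 INTRODUCTION

In vertical federated learning, agents observe different features of the same example, and a server must combine their predictions. Anonymous (2026), which we call *the source*, models this as a repeated election. It proposes Trust-Based Perpetual Voting, which reverses the direction of the weight updates in perpetual voting (Lackner, 2020). Its Theorem 5.7 justifies the reversal by comparing the accuracies of the two mean-field fixed points.

The source's proof, the only one we know of, rests on four lemmas. We keep its outline: order the agents, apply Chebyshev's sum inequality, and linearise accuracy at chance. We replace the arguments behind all four lemmas.

| Task | The source | This paper |
|---|---|---|
| Order the weights | Two applications of the implicit function theorem (Lemmas B.10, B.11) | One subtraction, valid for both fixed points |
| Order the pivotalities | A coupling, with monotonicity of winning under ties (Lemma B.6) | The winner has the highest score |
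| Bound the error | Expansion over coalitions and inclusion–exclusion (Lemma B.8) | Taylor's theorem for a function bounded by 1 |

The shorter argument also proves more. Its error constant is polynomial in $n$, and it identifies exactly when the leading term vanishes. It never differentiates the trust update, which the source's axioms require only to be Lipschitz.

**Related Work:** The tools are classical. For two labels, the identity between pivotality and agreement with the outcome goes back to Penrose (1946); see also Dubey & Shapley (1979). Our lemma is a multiclass form of the argument of Chow (1961) that a threshold function maximises correlation with its own linear form. Häggström et al. (2006) and Neeman (2011) use the same property of the winning score to prove laws of large numbers for weighted majority and plurality. Reading pivotalities as derivatives of a multi-affine function is due to Owen (1972; 1975). The monotone dependence of a contraction's fixed point on a parameter is folklore. In crowdsourcing, Li & Yu (2014) also reweight voters by agreement with the consensus, and bound the error after one step. Our contribution is to use these tools to shorten and sharpen the dominance theorem.

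## 2 SETUP

**The Election:** We use the source's model. There are $n\ge2$ agents, $K\ge2$ labels and a true label $y$. Given $y$, the votes $X_1,\dots,X_n$ are independent. Vote $X_v$ equals $y$ with probability $p_v$ and is otherwise uniform on the remaining labels. Under nonnegative weights $\boldsymbol w$, label $c$ has score
$$sc_{\boldsymbol w}(c)=\sum_{v:\,X_v=c}w_v .$$
The winner $W_{\boldsymbol w}$ is drawn uniformly from the labels of highest score.

**Accuracy and Influence:** The *collective accuracy* is $\rho(\boldsymbol w)=\Pr(W_{\boldsymbol w}=y)$. By symmetry it equals $1/K$ when every $p_v=1/K$. The *pivotality* $\mathrm{Inf}_v(\boldsymbol w)$ is the amount by which it rises from that value when $p_v$ alone is raised to 1. The *total influence* is $\mathcal C(\boldsymbol w)=\sum_v\mathrm{Inf}_v(\boldsymbol w)$. The *signal* of agent $v$ is $\theta_v=(Kp_v-1)/(K-1)$, which may be negative.

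**Update Rules:** A *trust update* $h:[0,1]\times\{0,1\}\to[0,1]$ sends a weight $x$ to $h(x,1)$ on agreement and to $h(x,0)$ on disagreement. Both maps are contractions, meaning that they have a Lipschitz constant below 1. They satisfy $h(x,1)>x$ for $x<1$ and $h(x,0)<x$ for $x>0$. These are the source's axioms (A1)–(A3). By continuity, $h(x,0)\le x\le h(x,1)$ on all of $[0,1]$, and at each point at least one inequality is strict.

An *approval update* sends $x$ to $g(x)$ on agreement and to $f(x)$ on disagreement. Here $g(x)\le x<f(x)$, and both maps are $L_f$-Lipschitz on $[0,1]$ with $L_f<1$.

**Fixed Points:** The source's mean-field model assigns agent $v$ the agreement probability
$$q_v(\boldsymbol w)=\rho(\boldsymbol w)\,p_v+\big(1-\rho(\boldsymbol w)\big)\frac{1-p_v}{K-1}=\frac1K+\Big(\rho(\boldsymbol w)-\frac1K\Big)\theta_v. \tag{1}$$
A *trust fixed point* $\boldsymbol\gamma^*$ and an *approval fixed point* $\boldsymbol\alpha^*$ are vectors in $[0,1]^n$ such that, for every $v$,
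$$\gamma_v^*=q_v(\boldsymbol\gamma^*)\,h(\gamma_v^*,1)+\big(1-q_v(\boldsymbol\gamma^*)\big)\,h(\gamma_v^*,0), \tag{2}$$
$$Z\alpha_v^*=q_v(\boldsymbol\alpha^*)\,g(\alpha_v^*)+\big(1-q_v(\boldsymbol\alpha^*)\big)\,f(\alpha_v^*). \tag{3}$$
The constant $Z$ allows for normalisation. The source describes its approval weights as normalised, but the fixed-point equation in its proof (Lemma B.11) is (3) with $Z=1$. We allow every $Z>L_f$, which includes that case. Some restriction is necessary, since the source's conclusion is false for unrestricted $Z$ (Appendix C).

## 3 PIVOTALITY AS AGREEMENT

When all votes are uniformly random, an agent's pivotality is its probability of agreeing with the winner, minus $1/K$. Weighted agreement with the winner is the winning score. This gives the one fact about voting that we need. Proofs appear in the appendices.

**Lemma 3.1 (Agreement).** *For any weights $\boldsymbol w$ and $\boldsymbol w'$,*
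$$\sum_v w_v\,\mathrm{Inf}_v(\boldsymbol w)\ \ge\ \sum_v w_v\,\mathrm{Inf}_v(\boldsymbol w'). \tag{4}$$
*In particular, $w_u\ge w_v$ implies $\mathrm{Inf}_u(\boldsymbol w)\ge\mathrm{Inf}_v(\boldsymbol w)$.*

Taking $\boldsymbol w=\mathbf 1$ in (4) also shows that equal weights maximise total influence. The source proves this separately, through Bayes optimality (its Lemma B.7).

## 4 DOMINANCE AT THE FIXED POINTS

### 4.1 General Updates

The leading term of the accuracy gap is
$$\Delta=\sum_v\theta_v d_v,\qquad\text{where } d_v=\mathrm{Inf}_v(\boldsymbol\gamma^*)-\mathrm{Inf}_v(\boldsymbol\alpha^*).$$
The source writes the same quantity as a difference of covariances plus a concentration term.

**Theorem 4.1 (Trust fixed-point dominance).** *Suppose that the accuracies $p_v$ are not all equal and have mean above $1/K$. Suppose also that both fixed points have $\rho>1/K$ and that $\mathcal C(\boldsymbol\gamma^*)\ge\mathcal C(\boldsymbol\alpha^*)$. Then*
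$$\rho(\boldsymbol\gamma^*)=\rho(\boldsymbol\alpha^*)+\Delta+R,\qquad \Delta\ge0,\qquad |R|\le 2n(n-1)\max_v\theta_v^2. \tag{5}$$
*Moreover, $\Delta>0$ unless all $2n$ pivotalities $\mathrm{Inf}_v(\boldsymbol\gamma^*)$, $\mathrm{Inf}_v(\boldsymbol\alpha^*)$ are equal.*

Since $n(n-1)\le3^n$, this contains Theorem 5.7 of the source, including its strictness clause.

### 4.2 Affine Weights

The source's Kalman instantiation has fixed point $\gamma_v^*=q_v$, which it compares with $\alpha_v^*\propto1-q_v$. For this pair it leaves the concentration condition as a hypothesis, and finds that the condition fails in 21 of 180 multiclass instances (its Remarks B.13 and B.16). Two applications of (4) make the hypothesis unnecessary.

**Proposition 4.2 (Dominance without a concentration condition).** *Let $\gamma_v^*=q_v(\boldsymbol\gamma^*)$, and let $\boldsymbol\alpha^*$ be a positive multiple of $(1-q_v(\boldsymbol\alpha^*))_v$. If both have $\rho>1/K$, then (5) holds. Moreover, $\Delta>0$ whenever $\mathcal C(\boldsymbol\gamma^*)\ne\mathcal C(\boldsymbol\alpha^*)$.*

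## 5 CONCLUSION

Trust dominance follows from subtracting two fixed-point equations, noting that the winner has the highest score, and applying Chebyshev's identity and Taylor's theorem. Like the original, the result concerns the mean-field model (1) and is a statement to leading order. It gives $\rho(\boldsymbol\gamma^*)>\rho(\boldsymbol\alpha^*)$ whenever $\Delta$ exceeds the error bound, whose constant is now quadratic in the number of agents.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOF OF FIXED-POINT DOMINANCE

*Proof of Lemma 3.1.* Let all votes be independent and uniform. By symmetry of the labels, $\Pr(W_{\boldsymbol w'}=X_v\mid X_v=c)$ does not depend on $c$. At $c=y$ it equals $1/K+\mathrm{Inf}_v(\boldsymbol w')$. Hence
$$\mathbb E\big[sc_{\boldsymbol w}(W_{\boldsymbol w'})\big]=\sum_v w_v\Big(\frac1K+\mathrm{Inf}_v(\boldsymbol w')\Big).$$
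Since $W_{\boldsymbol w}$ maximises $sc_{\boldsymbol w}$, the left side is largest at $\boldsymbol w'=\boldsymbol w$. This is (4).

Now obtain $\boldsymbol w'$ from $\boldsymbol w$ by exchanging entries $u$ and $v$. This exchanges their pivotalities and fixes the others, so (4) becomes
$$(w_u-w_v)\big(\mathrm{Inf}_u(\boldsymbol w)-\mathrm{Inf}_v(\boldsymbol w)\big)\ge0.$$
If $w_u=w_v$, the two pivotalities are equal by symmetry. □

*Proof of Theorem 4.1.* **Order.** Equations (2) and (3) both have the form $w_v=q_vA(w_v)+(1-q_v)B(w_v)$, where $A$ and $B$ are $L$-Lipschitz for some $L<1$. For trust, $A=h(\cdot,1)>h(\cdot,0)=B$. For approval, $A=g/Z<f/Z=B$. Subtracting the equations of agents $u$ and $v$ gives
$$w_u-w_v-e=(q_u-q_v)\big(A(w_u)-B(w_u)\big),$$
where $e=q_v\big(A(w_u)-A(w_v)\big)+(1-q_v)\big(B(w_u)-B(w_v)\big)$. Since $|e|\le L|w_u-w_v|$, the left side has the sign of $w_u-w_v$.

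If $\theta_u\ge\theta_v$, then $q_u\ge q_v$ by (1) and $\rho>1/K$. Hence $\gamma_u^*\ge\gamma_v^*$ and $\alpha_u^*\le\alpha_v^*$, and Lemma 3.1 gives
$$\mathrm{Inf}_u(\boldsymbol\gamma^*)\ge\mathrm{Inf}_v(\boldsymbol\gamma^*),\qquad \mathrm{Inf}_u(\boldsymbol\alpha^*)\le\mathrm{Inf}_v(\boldsymbol\alpha^*),\qquad d_u\ge d_v. \tag{6}$$

**Sign.** Chebyshev's identity reads
$$n\Delta=\Big(\sum_v\theta_v\Big)\Big(\sum_v d_v\Big)+\sum_{u<v}(\theta_u-\theta_v)(d_u-d_v).$$
By hypothesis $\sum_v\theta_v>0$ and $\sum_v d_v=\mathcal C(\boldsymbol\gamma^*)-\mathcal C(\boldsymbol\alpha^*)\ge0$. The remaining terms are nonnegative by (6), so $\Delta\ge0$.

If $\Delta=0$, every term vanishes. Let $u$ be a most accurate agent and $v$ a least accurate one. Then $\theta_u>\theta_v$, so $d_u=d_v$. By (6), $d_u-d_v$ is the sum of the ranges (maximum minus minimum) of the two pivotality vectors. Both vectors are therefore constant, and $\sum_v d_v=0$ makes the two constants equal.

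**Error.** Freeze both weight vectors and regard $D=\rho(\boldsymbol\gamma^*)-\rho(\boldsymbol\alpha^*)$ as a function of the accuracies on $[0,1]^n$. Then $|D|\le1$, and independence makes $D$ affine in each coordinate. At $\mathbf p^0=(1/K,\dots,1/K)$ we have $D=0$ and, by the definition of pivotality, $(1-1/K)\,\partial_vD=d_v$. Since $p_v-1/K=(1-1/K)\theta_v$, the linear Taylor term of $D$ at $\mathbf p^0$ is $\Delta$.

The pure second derivatives of $D$ vanish. Each mixed derivative $\partial_u\partial_vD$ is an alternating sum of four values of $D$, taken at $p_u,p_v\in\{0,1\}$, so its absolute value is at most 4. Taylor's theorem on the segment from $\mathbf p^0$ to $\mathbf p$ gives
$$|R|=|D(\mathbf p)-\Delta|\le\frac12\sum_{u\ne v}4\,|\theta_u\theta_v|\le2n(n-1)\max_v\theta_v^2. \qquad\square$$

## B PROOF OF PROPOSITION 4.2

*Proof.* Put $a=\rho(\boldsymbol\gamma^*)-1/K>0$, $b=\rho(\boldsymbol\alpha^*)-1/K>0$ and $\delta=\sum_v d_v$. Inequality (4) gives $\sum_v\gamma_v^*d_v\ge0$ and $\sum_v\alpha_v^*d_v\le0$. By (1), these read
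$$a\Delta\ge-\frac{\delta}{K},\qquad b\Delta\ge\frac{(K-1)\,\delta}{K}.$$
One of the two right-hand sides is nonnegative, and one is positive if $\delta\ne0$. The bound on $R$ in Appendix A holds for any two weight vectors. □

## C WHY THE NORMALISING CONSTANT IS RESTRICTED

We show that if $Z$ in (3) may be any normalising constant, then dominance fails even with the source's error bound $2\cdot3^n\max_v\theta_v^2$. Take $n=3$, $K=2$ and $\boldsymbol\theta=(t,0,0)$ with $t=10^{-3}$.

**Trust.** Let $h(x,z)=(x+z)/2$, so that (2) says $\gamma_v^*=q_v$. The weights $\boldsymbol\gamma^*=(\frac12+\frac{t^2}4,\frac12,\frac12)$ implement simple majority. Thus $\rho(\boldsymbol\gamma^*)=\frac12+\frac t4$ and $\mathcal C(\boldsymbol\gamma^*)=\frac34$, and (1) confirms that they form a fixed point.

**Approval.** Let $f(x)=0.99x+0.02$ and $g(x)=0.4x^2$. Both are increasing and $0.99$-Lipschitz on $[0,1]$, with $g(x)\le x<f(x)$. Write $\boldsymbol\alpha(x)=(x,\frac{1-x}2,\frac{1-x}2)$. For $x\in[\frac23,1]$, agent 1 decides alone, so
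$$\rho=\tfrac12+\tfrac t2,\qquad \mathcal C=\tfrac12,\qquad (q_1,q_2,q_3)=\big(\tfrac12+\tfrac{t^2}2,\tfrac12,\tfrac12\big).$$
Updating and then normalising sends $\boldsymbol\alpha(x)$ to $\boldsymbol\alpha(\varphi(x))$, where $\varphi$ is continuous on this interval. At $x=\frac23$, the first updated weight exceeds $0.42$ before normalisation and the other two are below $0.1$, so $\varphi(\frac23)>\frac23$. Also $\varphi(1)<1$, because $f(0)>0$. The intermediate value theorem gives a normalised fixed point $\boldsymbol\alpha^*=\boldsymbol\alpha(x)$ with $x\in(\frac23,1)$.

Every hypothesis of Theorem 4.1 other than $Z>L_f$ holds, yet
$$\rho(\boldsymbol\gamma^*)-\rho(\boldsymbol\alpha^*)=-\frac t4<-2\cdot3^3\,t^2 .$$
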